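# Admissibility in weighted null space fitting: How many canonical forms are needed, and how often can a state basis be reproduced?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted null space fitting (WNSF) estimates a multi-output state-space model in a canonical form that must be admissible for the unknown system. The published remedy is to try combinatorially many Kronecker indices. We study how far this can be improved for real minimal systems with $n_x$ states, $n_y$ outputs and a stable predictor.

Let $L=\lfloor n_x/2\rfloor\lfloor (n_y-1)/2\rfloor$. For $n_x\ge2$, $n_y\ge3$ and Gaussian innovations, we construct a compact family of stable systems that is hard for every identification method. At each sample size, some member has no correct state basis that the method returns with probability above $1/(L+1)$. This holds with tolerance $1/(3n_xn_y)$, even if the signs and order of the states are ignored.

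Conversely, for every system, one of $n_x(n_y-1)+1$ explicit filters makes a fixed Kronecker index admissible. The resulting WNSF method is asymptotically efficient without an admissibility assumption, for stationary Gaussian data with a coercive rational spectrum and a suitably growing ARX order. The filters also attain the order $1/(n_xn_y)$ asymptotically, in open loop with white Gaussian input.

The least number of continuous canonical forms has order $n_xn_y$ when $n_y\ge3$. For two outputs it lies between $\lfloor\log_2(n_x+1)\rfloor+1$ and $2\sqrt{n_x}+1$.

## 1 Introduction

The prediction error method (PEM) and subspace identification methods (SIMs) both return state-space matrices, although the data determine these matrices only up to a change of basis. PEM usually fixes the basis through a canonical form. SIMs let a singular value decomposition (SVD) choose it.

The WNSF method of He, Qin and Hjalmarsson [1] reduces a high-order ARX (HOARX) estimate to a canonical form by least-squares. With several outputs, its guarantees assume that the chosen Kronecker index is admissible. When no such index is known, [1, Sec. 4.2] suggests trying all $\binom{n_x-1}{n_y-1}$ of them.

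This raises two questions. Could WNSF work with far fewer forms? Could some other method, free to choose its basis from the data, avoid the difficulty altogether? We answer the first positively and, for at least two states and three outputs, the second negatively. The two answers match up to a constant factor.

### 1.1 Related Work

Overlapping parametrizations are treated in [3,4]. Hazewinkel [5] proved that a single continuous canonical form cannot cover all multivariable systems, and the topology of these spaces was studied further in [6,7]. The atlases of [8] include ones from which no chart can be removed, but their size is still binomial. Data-driven local coordinates [9] use an infinite family of charts.

General principles give smaller covers. A vector bundle over a $d$-dimensional manifold is trivial on each of $d+1$ open sets that cover it. This yields $n_xn_y+1$ canonical forms, with no equations for estimating them. Rank condensers [10,11] give polynomially many mixtures of Hankel rows, one of which is a basis, but they lose the shift structure used by WNSF. We borrow their device of a determinant that is a nonzero polynomial in one parameter.

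Bounding covers by cup products is standard [12], and Smale [13] applied it to algorithms. We know of no earlier lower bound of order $n_xn_y$ for real systems.

In learning theory, topology limits the probability that an algorithm repeats exactly the same output [14,15]. Approximate repetition is proposed for study in [14]. Our bound is of this approximate kind, and it holds even though the transfer function can be estimated arbitrarily well. Its proof merges the peaks of a probability landscape, as in persistence-based clustering [16].

### 1.2 Contributions

Throughout, put
$$
L=\lfloor n_x/2\rfloor\,\lfloor (n_y-1)/2\rfloor,\qquad r=n_x(n_y-1)+1 .
$$

1. For $n_x\ge2$, $n_y\ge3$ and Gaussian innovations, no estimator reproduces a correct state basis with worst-case probability above $1/(L+1)$ (Theorem 4.1). The estimator may be discontinuous or randomized, and the input may be adaptive.
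2. One Kronecker index and $r$ filters cover all minimal systems with a stable predictor (Theorem 3.1). Under Assumption 2.2, this gives an efficient WNSF method for every such system (Theorem 3.2).
3. For $n_y\ge3$, the number $r$ is optimal among all continuous canonical forms up to a factor of nine (Theorem 4.3). For $n_y=2$, a sublinear number of forms suffices (Theorem 4.4).

For example, with 30 states and 10 outputs, the enumeration in [1] has 10,015,005 members. We use 271 forms, and at least 61 are necessary.

### 1.3 Structure

Section 2 fixes the setting. Section 3 presents the filtered forms and the estimator, and Section 4 gives the lower bounds. Section 5 relates the results to other methods, and Section 6 concludes. Proofs and quoted lemmas are in the appendices.

### 1.4 Notations

(1) For a matrix, $\|\cdot\|$ is the spectral norm and $\rho(\cdot)$ is the spectral radius. For a sequence of matrices, $\|\cdot\|$ is the $\ell^2$ norm of all its entries.

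(2) We write $a_+=\max(a,0)$. The symbols $O_p$ and $o_p$ denote orders in probability.

## 2 Preliminaries

As in [1], consider the predictor form
$$
x_{k+1}=A_Kx_k+B_Kz_k,\qquad y_k=Cx_k+e_k,
$$
where $z_k=[u_k^\top\ y_k^\top]^\top\in\mathbb R^{n_z}$, $B_K=[B\ K]$ and $A=A_K+KC$. Its transfer function is $G(z)=\sum_{i\ge1}g_iz^{-i}$, with $g_i=CA_K^{i-1}B_K$.

Let $\mathcal M$ be the set of real $G$ of McMillan degree $n_x$ with $\rho(A_K)<1$. It is a smooth manifold, over which the minimal realizations form a principal $GL(n_x)$ bundle [5].

A *continuous canonical form* assigns a minimal realization, continuously, to each system in an open subset of $\mathcal M$. Let $\kappa$ be the least number of such forms whose domains cover $\mathcal M$.

The statistical lower bound uses the first assumption below, and the efficiency result uses the second.

**Assumption 2.1 (Finite experiment).** The initial state is zero, and the $e_k$ are independent $\mathcal N(0,\sigma_e^2I)$ with $\sigma_e>0$. The input follows a causal rule that does not depend on $G$. The rule may use feedback and randomization.

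**Assumption 2.2 (Stationary experiment).** The process $z_k$ is stationary, zero-mean and Gaussian. Its spectral density is rational, bounded and positive definite on the unit circle. The innovation $e_k\sim\mathcal N(0,\sigma_e^2I)$ is independent of $\{z_j:j<k\}$. The HOARX order $n$ and the sample size $N$ satisfy
$$
n\to\infty,\qquad n^2/N\to0,\qquad \sqrt N\,d(N)\to0,\qquad d(N):=\sum_{i>n}\|g_i\| .
$$

## 3 Filtered Null Space Fitting

### 3.1 Canonical Parametrizations

We use a single reference form,
$$
\begin{bmatrix}C(\alpha)\\A_K(\alpha)\end{bmatrix}=\begin{bmatrix}I_{n_x}\\ \alpha\end{bmatrix},\qquad B_K=\beta, \tag{1}
$$
where $\alpha\in\mathbb R^{n_y\times n_x}$ and $\beta\in\mathbb R^{n_x\times n_z}$ are free. Write $\theta=(\alpha,\beta)$.

A realization has this form exactly when the first $n_x$ rows of its observability matrix equal $I_{n_x}$. A system therefore admits (1) exactly when those rows are independent. Up to the order of the states, (1) is the Kronecker form whose indices are as equal as possible.

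We keep this index and filter the system. Let $W(z)=\sum_{j\ge0}W_jz^j$ be a real $n_y\times n_y$ matrix function, analytic and invertible on $|z|<2$. Define
$$
(\mathcal Wg)_k=\sum_{j\ge0}W_jg_{k+j},\qquad C_W=\sum_{j\ge0}W_jCA_K^j .
$$
Then $\mathcal Wg$ is the Markov sequence of $(A_K,B_K,C_W)$. Unobservable states of $(C,A_K)$ remain unobservable after filtering, and $(C_W)_{W^{-1}}=C$. Filtering thus preserves minimality and is a diffeomorphism of $\mathcal M$.

Our filters are
$$
[W_t(z)]_{ki}=t^{\,i-1}s_i(z)^{k-1},\qquad
s_i(z)=\cos\frac{\arccos(z/2)+2\pi(i-1)}{n_y}, \tag{2}
$$
for $1\le k,i\le n_y$ and $t=1,\dots,r$.

On $|z|<2$, the principal value of $\arccos(z/2)$ is analytic and avoids $\pi\mathbb Z$. The values $s_i(z)$ are therefore distinct, and the scaled Vandermonde matrix $W_t(z)$ is invertible.

Call $t$ *admissible* for $G$ if the system filtered by $W_t$ admits (1). On the open set of such systems, $\theta$ is a smooth coordinate, and
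$$
\bigl(A_K(\alpha),\ \beta,\ C(\alpha)_{W_t^{-1}}\bigr) \tag{3}
$$
is a continuous canonical form for $G$.

**Theorem 3.1.** *Every $G\in\mathcal M$ has an admissible $t\in\{1,\dots,r\}$. In particular, $\kappa\le r$.*

*Proof.* See Appendix A.

**Remark 1.** Constant output transformations do not suffice. Take decoupled delay chains of lengths $\mu_i$, and suppose that the index $\nu$ is admissible after a constant transformation. The ranks of the first $k$ block rows of the observability matrix and of $A_K^k$ give
$$
\sum_i\min(\nu_i,k)\le\sum_i\min(\mu_i,k),\qquad \sum_i(\nu_i-k)_+\le\sum_i(\mu_i-k)_+ .
$$
Adding the inequalities gives $n_x$ on both sides, so equality holds for all $k$ and $\nu$ is a permutation of $\mu$. One form would be needed for each partition of $n_x$ into at most $n_y$ parts.

### 3.2 Multi-Step Least-Squares

Stack a sequence $h=(h_1,h_2,\dots)$ vertically. Let $\xi_k$ consist of its rows $kn_y+1,\dots,kn_y+n_x$, and let $\zeta_k$ consist of the next $n_y$ rows. The Markov sequence of (1) is characterized by
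$$
\xi_0=\beta,\qquad \zeta_k-\alpha\xi_k=0\quad(k\ge0).
$$
We write these null space equations as
$$
T(\alpha)h=\begin{bmatrix}\beta\\0\end{bmatrix}. \tag{4}
$$
The matrix $T(\alpha)$ is banded, unit lower triangular and affine in $\alpha$. In the following steps, $T$ and $\mathcal W_t$ denote their leading sections with $n$ blocks.

**Step 1 (HOARX modeling).** Estimate $\hat g=(\hat g_1,\dots,\hat g_n)$ by ordinary least-squares (OLS). For a sequence $a$, put
$$
(a*z)_k=\sum_i a_iz_{k-i},\qquad \|a\|_R^2=\frac1N\sum_k\|(a*z)_k\|^2 .
$$

**Step 2 (Choice of filter).** For each $t$, form $[\xi_0\ \cdots\ \xi_{n_x-1}]$ from $\mathcal W_t\hat g$. Select the $t$ for which its $n_x$-th singular value is largest, and put $\hat h=\mathcal W_t\hat g$.

**Step 3 (OLS).** Let $(\bar\alpha,\bar\beta)$ minimize $\|\mathcal R(\theta)\|$, where $\mathcal R(\theta)=T(\alpha)\hat h-[\beta^\top\ 0]^\top$.

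**Step 4 (Weighted least-squares).** Let $\hat\theta$ minimize
$$
\bigl\|\mathcal W_t^{-1}T(\bar\alpha)^{-1}\mathcal R(\theta)\bigr\|_R .
$$
Return (3) at $\hat\theta$, and denote its transfer function by $\hat G$.

Steps 3 and 4 are linear least-squares problems. The weighting treats all rows jointly and follows the construction in [2].

**Theorem 3.2.** *Let $G\in\mathcal M$, and let Assumption 2.2 hold. The selected filter is admissible with probability tending to one. For every smooth vector function $f$ defined near $G$,*
$$
\sqrt N\,\bigl(f(\hat G)-f(G)\bigr)\ \xrightarrow{d}\ \mathcal N\bigl(0,\ \sigma_e^2f'M^{-1}f'^\top\bigr).
$$
*Here $M=\mathbb E\,\psi_k^\top\psi_k$, and $f'$ and $\psi_k$ are the Jacobians of $f$ and of the one-step predictor in any chart. This covariance is the Cramér–Rao bound [3].*

*Proof.* See Appendix B.

## 4 Lower Bounds

### 4.1 A Hard Family

Let $m=\lfloor n_x/2\rfloor$. Fix distinct $\lambda_1,\dots,\lambda_m$ with $\operatorname{Im}\lambda_j>0$ and $|\lambda_j|\le1/2$, and fix any real $n_y\times n_u$ matrix $D$.

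For $v=(v_1,\dots,v_m)\in(\mathbb{CP}^{n_y-1})^m$, let $P_j$ be the orthogonal projector onto the line $v_j$. Let $P_0$ be a fixed real projector of rank one. Define
$$
G_v(z)=\left[\sum_{j=1}^m\left(\frac{P_j}{z-\lambda_j}+\frac{\bar P_j}{z-\bar\lambda_j}\right)+(n_x-2m)\frac{P_0}{z}\right]\begin{bmatrix}D&\dfrac{I}{4n_x}\end{bmatrix}. \tag{5}
$$

There are $n_x$ distinct poles with residues of rank one, so $G_v\in\mathcal M$. The block $G_y$ acting on $y$ has norm at most $1/2$ on $|z|\ge1$. Since $\det(zI-A)=\det(zI-A_K)\det(I-G_y(z))$, we also have $\rho(A)<1$.

Denote this compact family by $\mathcal X_0$. Its predictor poles are known, and only the mode shapes vary.

### 4.2 Reproducibility of the State Basis

Let $\mathcal O$ be the observability matrix of $(C,A_K)$ with $n_x$ block rows. Its range $\mathcal E_G$ depends only on $G$, and choosing a realization amounts to choosing a basis of $\mathcal E_G$. Let $\Pi_G$ be the orthogonal projector onto $\mathcal E_G$.

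Let $\mathcal S$ be the set of $n_xn_y\times n_x$ matrices with orthonormal columns. A method that returns an observable realization also returns the element $\hat Q=\hat{\mathcal O}(\hat{\mathcal O}^\top\hat{\mathcal O})^{-1/2}$ of $\mathcal S$. This is a continuous function of the realization, so reproducing the matrices entails reproducing $\hat Q$.

To disregard signs and ordering, let $\Gamma$ be the group of signed permutation matrices, and put
$$
\operatorname{dist}(Q,Q')=\min_{P\in\Gamma}\|Q-Q'P\| .
$$

**Theorem 4.1.** *Let $n_x\ge2$, $n_y\ge3$ and $\varepsilon=1/(3n_xn_y)$, and let Assumption 2.1 hold. For every $N$ and every possibly randomized estimator $\hat Q$ with values in $\mathcal S$, there is a $G\in\mathcal X_0$ such that*
$$
\mathbb P_G\{\operatorname{dist}(\hat Q,Q)\le\varepsilon\}\le\frac1{L+1}
$$
*for all $Q\in\mathcal S$ with $\|(I-\Pi_G)Q\|\le\varepsilon$.*

*Proof.* See Appendix C.

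Conditioning on a second experiment gives the following consequence.

**Corollary 1.** *At this system, estimates $\hat Q$ and $\hat Q'$ from two independent runs satisfy*
$$
\mathbb P_G\bigl\{\|(I-\Pi_G)\hat Q'\|\le\varepsilon\ \text{ and }\ \operatorname{dist}(\hat Q,\hat Q')\le\varepsilon\bigr\}\le\frac1{L+1}.
$$

The order $1/(n_xn_y)$ is asymptotically attainable.

**Proposition 4.2.** *Let $\mathcal X\subset\mathcal M$ be compact, with $\rho(A)<1$ on $\mathcal X$. Let Assumption 2.1 hold in open loop, with standard white Gaussian input. There is a randomized estimator such that, for every $\eta>0$,*
$$
\liminf_{N\to\infty}\ \inf_{G\in\mathcal X}\ \sup_{Q\in\mathcal S,\ \Pi_GQ=Q}\mathbb P_G\{\|\hat Q-Q\|\le\eta\}\ \ge\ \frac1\kappa\ \ge\ \frac1r .
$$

*Proof.* See Appendix C.

### 4.3 The Number of Canonical Forms

**Theorem 4.3.** *For all $n_x,n_y\ge1$,*
$$
1+\max\bigl\{L,\ (n_y-1)\lfloor\log_2(n_x+1)\rfloor\bigr\}\ \le\ \kappa\ \le\ r .
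$$
*In particular, $r/9\le\kappa\le r$ when $n_y\ge3$. Moreover, every smooth atlas of $\mathcal M$ has at least $L+1$ charts, whether or not its charts come from state-space forms.*

*Proof.* See Appendix C.

The restriction to three or more outputs is essential.

**Theorem 4.4.** *If $n_y=2$, then $\lfloor\log_2(n_x+1)\rfloor+1\le\kappa<2\sqrt{n_x}+1$.*

*Proof.* See Appendix D.

**Remark 2.** Theorem 4.1 does not follow from a bound on $\kappa$. An estimator may divide its probability among several bases that are exchanged as the system moves around a loop. For $n_x=1$, choosing between the two unit bases at random succeeds with probability near $1/2$, although $\kappa=n_y$.

**Remark 3.** The positive Kronecker indices in [1] describe systems with $\operatorname{rank}C=n_y$. For $n_x>n_y$, the lower bounds hold within this class if they are computed from $n_x-n_y$ in place of $n_x$. It suffices to add a fixed term $I/(z-\lambda_0)$, with a new real pole $|\lambda_0|\le1/2$, inside the first bracket of the smaller family.

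## 5 Relations to Other Methods

**Subspace identification.** An SVD avoids the explicit choice of a canonical form, but Theorem 4.1 still applies. Conventions for the signs and order of singular vectors cannot help, because the theorem already disregards both.

**Prediction error method.** Theorem 4.1 also covers PEM with full or data-driven parametrizations. It is compatible with Theorem 3.2, which concerns functions of $G$ and not the state basis. The hard system may depend on the method and on $N$.

**WNSF.** The method of Section 3 replaces the enumeration in [1] by $r$ singular value computations and a single fit. We make no claim about the numerical conditioning of the filters (2) or about finite-sample accuracy.

## 6 Conclusion

WNSF can cover all minimal systems with a stable predictor using $n_x(n_y-1)+1$ linear null space parametrizations. With three or more outputs, no family of continuous canonical forms is smaller by more than a constant factor. Under the conditions of Theorem 4.1, the same obstruction limits how reliably any estimator can return a state basis. The exact constant, and the true growth rate for two outputs, are not determined here.

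## Appendix A: Covering by Filtered Forms

*Proof of Theorem 3.1.* Write $F=A_K$, and let $c_i$ be the rows of $C$. Let $\chi$ be twice the Chebyshev polynomial of degree $n_y$, so that $\chi(s_i(z))=z$.

For $1\le k\le n_y$, row $jn_y+k$ of the filtered observability matrix is
$$
\sum_it^{i-1}c_i\,s_i(F)^{k-1}\chi(s_i(F))^j .
$$
The polynomial $s^{k-1}\chi(s)^j$ has degree $jn_y+k-1$. Hence the first $n_x$ rows are independent exactly when the matrix $\Phi(t)$ with rows
$$
\sum_it^{i-1}c_i\,s_i(F)^\ell,\qquad \ell=0,\dots,n_x-1,
$$
is nonsingular. Its determinant is a polynomial in $t$ of degree at most $r-1$. It remains to show that this polynomial is nonzero.

The row spaces $\operatorname{span}\{c_aF^k:a\le b,\ k\ge0\}$, for $b=1,\dots,n_y$, form an invariant flag that ends in the whole space. Choose a basis adapted to it. Then:

- $F$ is block lower triangular, with diagonal blocks $F_b$ of sizes $d_b\ge0$;
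- $c_b$ vanishes in the blocks after the $b$-th;
- its $b$-th block $\tilde c_b$ makes $(\tilde c_b,F_b)$ observable.

Empty blocks are omitted below. In block column $b$, row $\ell$ of $\Phi(t)$ equals $t^{b-1}(\tilde c_bs_b(F_b)^\ell+O(t))$ as $t\to0$. Therefore
$$
\det\Phi(t)=t^{\sum_b(b-1)d_b}\bigl(\det\Phi_0+O(t)\bigr),
$$
where $\Phi_0$ is the observability matrix of the single-output pair
$$
\bigl([\tilde c_1\ \cdots\ \tilde c_{n_y}],\ \operatorname{diag}_b\,s_b(F_b)\bigr).
$$

Each pair $(\tilde c_b,s_b(F_b))$ is observable, because $F_b=\chi(s_b(F_b))$. The diagonal blocks also have disjoint spectra. Indeed, applying $\chi$ to $s_a(\lambda)=s_b(\mu)$ gives $\lambda=\mu$, and then $a=b$. The eigenvector test now shows that the whole pair is observable, so $\det\Phi_0\ne0$. ∎

## Appendix B: Asymptotic Efficiency

### B.1 Auxiliary Results

(1) *The HOARX estimate.* The following bounds are standard; compare [17]. The covariances of $z_k$ decay exponentially. By the Gaussian fourth-moment formula, each entry of the sample regressor covariance has variance $O(1/N)$, uniformly. Its error in spectral norm is thus $O_p(n/\sqrt N)=o_p(1)$. With probability tending to one, $\|\cdot\|_R$ and $\|\cdot\|$ are therefore equivalent, with constants independent of $n$.

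Let $\tilde g=\hat g-(g_1,\dots,g_n)$. The normal equations, with the Cauchy–Schwarz inequality applied to the omitted tail, give
$$
\langle a,\tilde g\rangle_R=\frac1N\sum_k(a*z)_k^\top e_k+\|a\|\,O_p(d(N)), \tag{6}
$$
uniformly in $a$. Each of the $O(n)$ sample correlations between $e_k$ and a regressor has mean zero and variance $O(1/N)$. Taking $a=\tilde g$ gives $\|\tilde g\|=O_p(\sqrt{n/N})$.

(2) *Bounded operators.* The norm of each section of $\mathcal W_t$ is at most the sum of the norms of the Taylor coefficients of $W_t$. Its inverse is the corresponding section for $W_t^{-1}$, and is bounded in the same way.

The equation $T(\alpha)h=w$ is the recursion
$$
\begin{bmatrix}h_{k+1}\\ \xi_{k+1}\end{bmatrix}=\begin{bmatrix}C(\alpha)\\A_K(\alpha)\end{bmatrix}\xi_k+\begin{bmatrix}0\\w_k\end{bmatrix},
$$
where $\xi_0,w_0,w_1,\dots$ are consecutive blocks of $w$. If $A_K(\alpha_0)$ is stable, then $T(\alpha)^{-1}$ is therefore bounded uniformly in $n$ and in $\alpha$ near $\alpha_0$.

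### B.2 Proof of Theorem 3.2

The matrix in Step 2 converges in probability to the first $n_x$ rows of the filtered observability matrix, multiplied by the controllability matrix. The limit has rank $n_x$ exactly when $t$ is admissible. Theorem 3.1 then proves the first assertion.

Fix an admissible $t$, with true coordinates $\theta_0$ and truncated filtered sequence $h$. Then
$$
\delta:=\hat h-h=\mathcal W_t\tilde g+O(d(N)).
$$
Define the linear map $\mathcal D(h)$ by
$$
\mathcal D(h)(\theta-\theta_0)=\begin{bmatrix}\beta-\beta_0\\0\end{bmatrix}-\bigl(T(\alpha)-T(\alpha_0)\bigr)h .
$$
By (4),
$$
\mathcal R(\theta)=T(\alpha_0)\delta-\mathcal D(\hat h)(\theta-\theta_0). \tag{7}
$$

Bandedness gives $\|\mathcal D(\hat h)-\mathcal D(h)\|=O(\|\delta\|)$. For large $n$,
$$
\|\mathcal D(h)(\Delta\alpha,\Delta\beta)\|^2\ge\|\Delta\beta\|_F^2+\sum_{k<n_x}\|\Delta\alpha\,A_K(\alpha_0)^k\beta_0\|_F^2 .
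$$
By controllability, $\mathcal D(h)$ is uniformly bounded below. Hence $\bar\alpha-\alpha_0=O_p(\sqrt{n/N})$.

Put $J_n=\mathcal W_t^{-1}T(\alpha_0)^{-1}\mathcal D(h)$. Differentiating (4) shows that $T(\alpha_0)^{-1}\mathcal D(h)$ is the truncated Jacobian of the filtered sequence. Thus $J_n$ converges in $\ell^2$ to the Jacobian $J$ of $g$. The latter is injective, so $M>0$ by the spectral assumption.

By (7) and auxiliary result (2), the residual in Step 4 is $\tilde g+\omega-\hat J(\theta-\theta_0)$, where
$$
\|\omega\|=O_p\bigl(n/N+d(N)\bigr),\qquad \|\hat J-J_n\|=O_p(\sqrt{n/N}).
$$
Also, $\langle\hat J,\hat J\rangle_R\to M$ in probability. Since $n/N+d(N)=o(N^{-1/2})$, equation (6) yields
$$
\sqrt N(\hat\theta-\theta_0)=M^{-1}\frac1{\sqrt N}\sum_k\psi_k^\top e_k+o_p(1).
$$
Here we replaced $J_n*z$ by $\psi=J*z$, which changes the normalized sum by a term of variance $O(\|J_n-J\|^2)$. The central limit theorem for stationary ergodic martingale differences gives the stated limit for this $t$.

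Finally, $f'M^{-1}\psi_k^\top$ is invariant under changes of coordinates. The finitely many admissible filters therefore give values of $f(\hat G)$ that differ by $o_p(N^{-1/2})$. The selection in Step 2 does not affect the limit. ∎

## Appendix C: Lower Bounds

### C.1 Auxiliary Results

(1) *The state bundle.* The spaces $\mathcal E_G$ are the ranges of a Hankel matrix of constant rank, so they form a vector bundle $\mathcal E$ over $\mathcal M$. On the domain of a continuous canonical form, the columns of $\mathcal O$ trivialize $\mathcal E$.

(2) *Its Pontryagin class.* On $\mathcal X_0$, consider the real-linear map
$$
(w_1,\dots,w_m)\longmapsto\Bigl(\operatorname{Re}\sum_j\lambda_j^kw_j\Bigr)_{k=0}^{n_x-1},\qquad w_j\in v_j .
$$
If $n_x$ is odd, add the fixed line contributed by $P_0/z$. The image contains the columns of the Hankel matrix of (5). By dimension, the map is an isomorphism onto $\mathcal E_{G_v}$.

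Up to a trivial line, $\mathcal E|_{\mathcal X_0}$ is therefore the sum of the $m$ tautological complex line bundles, regarded as real bundles. Lemma 3 gives
$$
p_1(\mathcal E)=x_1^2+\dots+x_m^2\quad\text{in}\quad\mathbb Q[x_1,\dots,x_m]/(x_1^{n_y},\dots,x_m^{n_y}).
$$
Put $b=\lfloor(n_y-1)/2\rfloor$, so that $L=mb$. The nonzero monomial $\prod_jx_j^{2b}$ occurs in $p_1(\mathcal E)^L$ with coefficient $L!/(b!)^m$. By Lemma 1,
$$
\text{no $L$ open sets on which $p_1(\mathcal E)$ vanishes can cover }\mathcal X_0. \tag{8}
$$

(3) *Continuity of the experiment.* Under Assumption 2.1, the data have density $\prod_k\phi(y_k-(g*z)_k)$, where $\phi$ is the innovation density. The dominating measure is built from Lebesgue measure and the input rule, and does not depend on $G$. The density is continuous in $G$. By Scheffé's lemma, $\mathbb P_G$ is continuous in total variation.

### C.2 Proof of Theorem 4.1

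We suppose that the theorem fails and construct a cover that contradicts (8).

**Heavy bases.** For $G\in\mathcal X_0$ and $Q\in\mathcal S$, put
$$
\varphi_G(Q)=\mathbb P_G\{\operatorname{dist}(\hat Q,Q)\le\varepsilon\}-\bigl(\|(I-\Pi_G)Q\|/\varepsilon-1\bigr)_+ .
$$
This function is invariant under $Q\mapsto QP$ for $P\in\Gamma$. It is continuous in $G$, uniformly in $Q$.

By hypothesis, $\sup_Q\varphi_G(Q)>1/(L+1)$ for every $G$. Compactness gives $q$ and $\sigma>0$ with
$$
\frac1{L+1}<q-\sigma,\qquad q+\sigma<\min_G\sup_Q\varphi_G(Q).
$$
Call $Q$ *heavy* at $G$ if $\varphi_G(Q)>1/(L+1)$. Two facts follow.

- (a) A heavy $Q$ satisfies $\|(I-\Pi_G)Q\|<2\varepsilon$.
- (b) No $L+1$ heavy points have pairwise distances above $2\varepsilon$, since the corresponding events would be disjoint.

**The cover.** A *chain* is a finite sequence in $\mathcal S$ whose consecutive points have $\operatorname{dist}\le2\varepsilon$. Let $c_G(Q,Q')$ be the supremum, over chains from $Q$ to $Q'$, of the minimum of $\varphi_G$ along the chain. Chains exist because $\mathcal S$ is connected. The function $c_G$ is continuous in $G$, uniformly in $Q$ and $Q'$. Define
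$$
\Delta_j(G)=\sup_{Q_1,\dots,Q_j}\min\Bigl\{\sigma,\ \min_a\bigl(\varphi_G(Q_a)-q\bigr),\ \min_{a\ne b}\bigl(q-c_G(Q_a,Q_b)\bigr)\Bigr\}.
$$
These functions are continuous in $G$ and nonincreasing in $j$, and $\Delta_1=\sigma$.

Moreover, $\Delta_{L+1}\le0$. Indeed, if $L+1$ points have $\varphi_G>q$, then by (b) two of them form a chain, and $c_G>q$ for that pair. It follows that the open sets
$$
U_j=\{G:\Delta_j(G)>\Delta_{j+1}(G)_+\},\qquad j=1,\dots,L,
$$
cover $\mathcal X_0$.

**Clusters.** Fix $j$. On $U_j$, put $s(G)=\frac12(\Delta_j(G)+\Delta_{j+1}(G)_+)$, which lies in $(0,\sigma)$. Define
$$
H_G=\{Q:\varphi_G(Q)>q+s(G)\},\qquad Q\sim Q'\iff c_G(Q,Q')>q-s(G).
$$
Concatenating chains shows that $\sim$ is an equivalence relation on $H_G$. Its classes are $\Gamma$-invariant.

There are exactly $j$ classes. Since $\Delta_j>s$, there are points $Q_1,\dots,Q_j$ with
$$
\varphi_G(Q_a)>q+s(G),\qquad c_G(Q_a,Q_b)<q-s(G)\quad(a\ne b). \tag{9}
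$$
On the other hand, $j+1$ inequivalent points would give $\Delta_{j+1}\ge s$, which is false. The inequalities (9) are strict, so the same points represent all the classes at every nearby system.

The classes are small. If $Q\sim Q'$, take a shortest chain between them along which $\varphi_G>q-s(G)$. Its points are heavy, and nonconsecutive points have distance above $2\varepsilon$. Applying (b) to every second point shows that the chain has at most $2L$ points. Hence
$$
\operatorname{dist}(Q,Q')\le\delta_0:=(4L-2)\varepsilon,\qquad \delta_0+2\varepsilon<1/3. \tag{10}
$$

**A finite covering space.** Write $Q\approx Q'$ if $Q\sim Q'$ and $\|Q-Q'\|\le\delta_0$.

This relation is transitive. If $Q\approx Q'\approx Q''$, then (10) gives $P\in\Gamma$ with $\|Q-Q''P\|\le\delta_0$. Thus $\|I-P\|\le3\delta_0<1$. Distinct elements of $\Gamma$ are at least $\sqrt2$ apart, so $P=I$.

Consequently, $H_G$ has exactly $j|\Gamma|$ classes under $\approx$, represented locally by the fixed matrices $Q_aP$. For fixed $Q$ and $Q'$, the condition that both lie in $H_G$ and satisfy $Q\approx Q'$ is open in $G$. The bijection between two local systems of representatives is therefore locally constant. The $\approx$-classes thus form a covering space $\tilde U_j\to U_j$ with $j|\Gamma|$ sheets.

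Average the local representatives of each class using a partition of unity on $U_j$. This gives a continuous matrix function $Y$ on $\tilde U_j$, within $\delta_0$ of any member $Q$ of the class. By (a) and (10),
$$
\|\Pi_GY-Q\|\le\delta_0+2\varepsilon<1 .
$$
The columns of $\Pi_GY$ are therefore a basis of $\mathcal E_G$, so $\mathcal E$ becomes trivial on $\tilde U_j$.

By Lemma 2, $p_1(\mathcal E)$ vanishes on $U_j$. This holds for $j=1,\dots,L$, which contradicts (8). ∎

### C.3 Proof of Proposition 4.2

The stationary covariances $R_G(\tau)$ of $z_k$ are continuous in $G$. They determine the one-step predictor, and hence $G$. It follows that
$$
\sum_{\tau\ge0}2^{-\tau}\min\{1,\|R_G(\tau)-R_{G'}(\tau)\|\}
$$
metrizes the compact set $\mathcal X$.

By uniform exponential stability, each sample covariance has mean-square error $O(1/N)$, uniformly on $\mathcal X$. Let $\check G$ be the point of a finite $1/N$-net of $\mathcal X$ that is closest to the sample covariances in this metric. Then $\check G$ is uniformly consistent.

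Take $\kappa$ canonical forms whose domains $V_i$ cover $\mathcal M$, and draw $i$ uniformly at random. If $\check G\in V_i$, return the element of $\mathcal S$ given by the $i$-th form. Otherwise return an arbitrary element.

There are compact sets $\mathcal X_i\subset V_i$ that cover $\mathcal X$, and the $i$-th form is uniformly continuous near $\mathcal X_i$. Given the draw $i$, the estimate therefore converges in probability to a basis of $\mathcal E_G$, uniformly over $G\in\mathcal X_i$. That draw has probability $1/\kappa$. ∎

### C.4 Proof of Theorem 4.3

The upper bound is Theorem 3.1, and $\kappa\ge L+1$ follows from (8).

For the logarithmic bound, put $b=\lfloor\log_2(n_x+1)\rfloor$ and $\ell=2^b-1$. Replace the first bracket in (5) by $\sum_{j=1}^{n_x}P_j/(z-\lambda_j)$, with distinct real poles in $[-1/2,1/2]$ and real projectors of rank one. Let only the first $\ell$ projectors vary.

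Over $(\mathbb{RP}^{n_y-1})^\ell$, the bundle $\mathcal E$ is then the sum of the tautological lines and a trivial bundle. Its Stiefel–Whitney classes $w_i$ are the elementary symmetric polynomials in $x_1,\dots,x_\ell$.

The polynomial $\Psi=w_1w_2w_4\cdots w_{2^{b-1}}$ is homogeneous of degree $\ell$. Its coefficient of $x_1\cdots x_\ell$ is $\ell!/\prod_{i<b}(2^i)!$. This number is odd, because adding $1,2,\dots,2^{b-1}$ in binary produces no carries.

We claim that $(x_1\cdots x_\ell)^a$ has an odd coefficient in $\Psi^a$ for every $a$. Modulo two,
$$
\Psi^{2c}(x)=\Psi^c(x_1^2,\dots,x_\ell^2),
$$
which reduces the case $a=2c$ to the case $c$. For $a=2c+1$, the additional factor $\Psi$ must contribute an odd power of every variable, and so must contribute $x_1\cdots x_\ell$. The claim follows by induction.

Thus $\Psi^{n_y-1}$ is a nonzero product of $b(n_y-1)$ Stiefel–Whitney classes. Lemma 1 gives $\kappa>b(n_y-1)$.

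If $n_y\ge3$ and $n_x\ge2$, then $L\ge n_x(n_y-1)/9$. If $n_x=1$, the logarithmic bound gives $\kappa=r$. This proves $\kappa\ge r/9$.

For the last assertion, the tangent space of $\mathcal M$ consists of the variations of $(A_K,B_K,C)$ modulo infinitesimal changes of basis. Hence
$$
T\mathcal M\oplus\operatorname{End}\mathcal E\ \cong\ \operatorname{End}\mathcal E\oplus\mathcal E^{\oplus n_z}\oplus(\mathcal E^*)^{\oplus n_y}.
$$
It follows that $p_1(T\mathcal M)=(n_z+n_y)\,p_1(\mathcal E)$. The tangent bundle is trivial on every chart, so (8) applies. ∎

## Appendix D: Two Outputs

*Proof of Theorem 4.4.* Only the upper bound remains. Let $k_0$ be the largest integer with $k_0(k_0+1)/2\le2n_x$, so that $k_0<2\sqrt{n_x}$. We show that $\kappa\le k_0+1$. By Theorem 3.1, we may assume $k_0<n_x$.

Write $F=A_K$. Observable pairs $(C,F)$ modulo similarity form a smooth manifold $\mathcal P$ of dimension $2n_x$ [5], and $\mathcal E$ is pulled back from $\mathcal P$. A continuous basis of $\mathcal E$ determines a continuous realization. It therefore suffices to trivialize $\mathcal E$ on $k_0+1$ open sets that cover $\mathcal P$.

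**A Lagrangian structure.** For a state $x$, let $a(x)=(c_1F^kx)_{k<n_x}$. Let $b(x)\in\mathbb R^{n_x}$ be the coefficient vector, in increasing powers, of the polynomial $\pi_x(z)=c_2\operatorname{adj}(zI-F)x$. By observability, $x\mapsto a(x)+\mathrm i\,b(x)$ is injective. Moreover,
$$
a(x)^\top b(x')=c_1\pi_{x'}(F)x .
$$
If $F$ has distinct eigenvalues $\lambda_j$, then in a complex eigenbasis this equals
$$
\sum_jc_{1j}c_{2j}\,x_jx'_j\prod_{i\ne j}(\lambda_j-\lambda_i).
$$
This expression is symmetric in $x$ and $x'$. By continuity, the symmetry holds for every $F$.

The image $\Lambda\subset\mathbb C^{n_x}$ is therefore a Lagrangian subspace. It depends smoothly on the point of $\mathcal P$, and $\mathcal E$ is isomorphic to the bundle with fibre $\Lambda$.

**The cover.** By Lemmas 4 and 5, we may deform the map to $\Lambda$ so that $\dim(\Lambda\cap\mathbb R^{n_x})\le k_0$ everywhere. The deformation does not change the bundle up to isomorphism.

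Let $\vartheta$ be the $(k_0+1)$-th smallest absolute argument of an eigenvalue of the matrix $S_\Lambda$ in Lemma 4. It is continuous on $\mathcal P$ and takes values in $(0,\pi]$. Put
$$
\tau_j=\frac{j\,\vartheta}{k_0+1},\qquad j=0,\dots,k_0 .
$$
At most $k_0$ eigenvalues have absolute argument below $\vartheta$. The $k_0+1$ open sets on which $e^{\mathrm i\tau_j}$ is not an eigenvalue therefore cover $\mathcal P$.

On the $j$-th set, $w\mapsto\operatorname{Im}(e^{-\mathrm i\tau_j/2}w)$ is an isomorphism from $\Lambda$ to $\mathbb R^{n_x}$. This is the required trivialization. ∎

## Appendix E: Technical Lemmas

**Lemma 1 ([12,18]).** If open sets $U_1,\dots,U_k$ cover a space, and the cohomology class $a_i$ vanishes on $U_i$ for each $i$, then $a_1\cdots a_k=0$.

**Lemma 2 ([18, Sec. 3.G]).** A covering map with a fixed finite number of sheets induces an injection on rational cohomology.

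**Lemma 3 ([19]).** Pontryagin and Stiefel–Whitney classes of positive degree commute with pullback and vanish on trivial bundles. Under direct sums, the rational class $p_1$ is additive and the total Stiefel–Whitney class is multiplicative.

The rational cohomology of $(\mathbb{CP}^{p-1})^m$ is $\mathbb Q[x_1,\dots,x_m]/(x_1^p,\dots,x_m^p)$. Its $j$-th tautological line, regarded as a real bundle, has $p_1=x_j^2$.

The mod 2 cohomology of $(\mathbb{RP}^{p-1})^m$ is $\mathbb F_2[x_1,\dots,x_m]/(x_1^p,\dots,x_m^p)$. Its $j$-th tautological line has total Stiefel–Whitney class $1+x_j$.

**Lemma 4 ([20]).** Every Lagrangian subspace of $\mathbb C^d$ has the form $\Lambda=U\mathbb R^d$ with $U$ unitary. The matrix $S_\Lambda=UU^\top$ depends only on $\Lambda$, and does so continuously. The multiplicity of its eigenvalue $e^{\mathrm i\tau}$ equals $\dim(\Lambda\cap e^{\mathrm i\tau/2}\mathbb R^d)$. The subspaces with $\dim(\Lambda\cap\mathbb R^d)=k$ form a submanifold of codimension $k(k+1)/2$ in the Lagrangian Grassmannian.

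**Lemma 5 ([21]).** A smooth map from a $d$-dimensional manifold is homotopic to one that avoids any given finite collection of submanifolds of codimension greater than $d$. Homotopic maps pull a vector bundle back to isomorphic bundles.
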